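\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem,framed,longtable,float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\sta}[1]{\mathsf{#1}}
\DeclareMathOperator{\val}{val}

\title{So Long Sucker: Can Chips Replace Allies?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-player endgame of \emph{So Long Sucker}, a player with enough chips has a winning strategy. We ask how many chips a player, Blue, needs in order to win without allies when more players remain.

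In general, no number is enough. With three players, three colors, unlimited piles and Blue to move, two opponents who each hold three chips of their own color can force Blue's elimination, whatever the piles contain and whatever Blue holds. Four chips each suffice on every board with at least two piles. We then let Blue move first on an empty, unlimited board, with all players holding only their own color. Against two opponents with $x\geq y\geq 1$ chips, Blue needs exactly $x+2$ chips if $y=1$ and exactly $2x+1$ chips if $y=2$. Against any number $p\geq 2$ of opponents, Blue cannot force a win if each has at least three chips, whereas $(2p+1)^2$ chips are enough if each has at most two.
\end{abstract}

\section{Chips and Allies: An Introduction}
\label{sec:intro}

\emph{So Long Sucker} (SLS) is an elimination game published by Hausner, Nash, Shapley and Shubik in 1964~\cite{HNSS}. Four players stack colored chips on a board, capture piles and pass the turn to one another, until all but one have been caught without a chip to play. The game involves no chance and no hidden information. It was designed so that winning depends on making agreements and breaking them.

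The mathematical study of SLS is recent. De Carufel and Jerade~\cite{DCJ} (see also~\cite{Jerade}) solved the endgame with two players and two colors. Their criterion compares two counts of chips. On an empty board, for instance, the first player wins exactly when they hold more chips of their own color than the opponent does. They leave the three-player case open and expect that it may need other tools. Sharan and Adak~\cite{SA} study the four-player game experimentally, by reinforcement learning. We know of no published analysis of winning strategies with more than two players.

With three players, there are several notions of a won position. Li~\cite{Li} and Straffin~\cite{Straffin} prescribe the preferences of a player who cannot win, and Loeb~\cite{Loeb} studies stable coalitions. We follow Propp~\cite{Propp}, for whom a winning strategy must succeed against the combined forces of all other players.

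The two-player criterion suggests a question: \emph{how many chips does a player need in order to do without allies?} One might expect the answer to be close to the total held by the opponents. This is correct when one of two opponents has a single chip. When that opponent has two chips, each chip of the other counts twice. When both have three, no number of chips is enough. The reason is that every capture destroys one chip, and two allies can arrange to destroy only chips that their rival has supplied.

We recall the game in Sections~\ref{sec:setup} and~\ref{sec:rules}, and give an example in Section~\ref{sec:example}. Section~\ref{sec:three} contains the basic tools and the precise statement of our results. The remaining sections prove them.

\subsection{Setup}
\label{sec:setup}

We use the vocabulary of~\cite{DCJ}. Each player has a designated color. A chip in a player's hand is a \emph{guard} if it has that player's color, and a \emph{prisoner} otherwise. The board consists of $k$ piles, some of which may be empty. It is \emph{unlimited} if $k$ is at least the number of chips in play. A player holding a chip can then always find an empty pile, as in the original game.

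A pile with a chip of color $\alpha$ on top is an \emph{$\alpha$-pile}. The number of chips in a pile $\pi$ is $|\pi|$. The pile is a \emph{singleton} if $|\pi|=1$ and is \emph{long} if $|\pi|\geq2$. To \emph{open} a pile is to place a chip on an empty pile.

\subsection{The Rules of the Game}
\label{sec:rules}

\paragraph{Turn:} An active player who starts their turn with a chip in hand must place a chip on a pile.

\paragraph{Capture Rule:} If the two top chips of the played pile now have the same color, then the player of that color discards one chip of the pile, takes the others and becomes active. If that player has been eliminated, then the whole pile is discarded.

\paragraph{Next Player Rule:} Suppose there is no capture. If the colors of some remaining players are absent from the played pile, then the active player designates one of these players, possibly themselves. Otherwise, the turn goes to the remaining player whose highest chip in that pile is lowest.

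\paragraph{Donations and Discards:} A prisoner may be donated or discarded at any moment. A guard may not.

\paragraph{Elimination:} An active player who has no chip, and to whom nobody donates one, is eliminated. The turn returns to the last other player who gave them the turn. The last remaining player wins.

\paragraph{Remarks}
\begin{itemize}
\item Versions of SLS differ on who moves after a whole pile is discarded, or when the turn would return to an eliminated player. None of our proofs depends on these two points.
\item Deals are not enforceable, so they play no role in what a player can guarantee.
\item We allow only finitely many donations between two moves. The game is then finite, since every capture destroys a chip and every other move takes a chip out of a hand.
\end{itemize}

\subsubsection{Example}
\label{sec:example}

We write $b,r,g$ for blue, red and green chips, and we write a pile as a word, from bottom to top. Suppose that Red and Green have three guards each and that the board is empty. Blue opens a pile and designates Red. Red makes it $br$, Green makes it $brg$, and Blue is active again.

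Suppose that Blue opens another pile and again designates Red, who makes it $br$. Green captures the first pile, discards its blue chip and returns its red chip to Red. Then Green turns the second pile into $brg$. The state is as before, except that Blue has one chip fewer. Blue can interfere by covering the pile $brg$ or by playing prisoners. We will see that neither helps.

\section{Endgame Situations with Three Players and Three Colors}
\label{sec:three}

Except in Section~\ref{sec:many}, the players are Blue, Red and Green, and every chip has one of their colors. Blue's opponents form the \emph{team}. We say that \emph{Blue wins} if Blue has a winning strategy, and that \emph{the team wins} if it can force Blue's elimination. A \emph{round} is a maximal sequence of turns taken by Blue, or by the team. We denote the number of Blue's guards by $m$.

The team \emph{holds} $(x,y)$ if its two hands together contain $x$ red chips and $y$ green chips. Thanks to donations, Red can play any of these red chips, Green can play any of these green chips, and either can play a blue prisoner. We leave such donations implicit.

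\begin{lemma}[Next Active Player]
\label{lem:next}
Suppose all three players remain. After a move that is not a capture, the players who can receive the turn are those whose color is not among the two top chips of the played pile.
\end{lemma}

\begin{proof}
This is clear for a singleton. In a long pile, the two top chips have different colors. The third color is either absent or has the lowest highest chip.
\end{proof}

Thus the next player is forced unless a pile is opened. We use Lemma~\ref{lem:next} without further mention.

\begin{definition}[Wealth]
The \emph{wealth} $w$ is the number of chips in the team's hands, plus the sum of $|\pi|-1$ over all non-empty piles $\pi$. The \emph{wealth outside $\pi$} is obtained by omitting the term of $\pi$.
\end{definition}

The next lemma is immediate from the rules, for any number of players.

\begin{lemma}
\label{lem:wealth}
The wealth drops by $1$ when the team opens a pile. It drops by $|\pi|$ when the team plays on a pile $\pi$ and thereby causes it to be discarded or captured by Blue. No action of the team increases the wealth. It does not change when Blue opens a pile.
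\end{lemma}

After an elimination, two players remain, but there may still be three colors. We only need a sufficient condition for this situation. Its proof uses the covering idea behind Strategy $\mathcal{S}$ of~\cite{DCJ}.

\begin{definition}[Reach]
Let $\X$ and $\Y$ be players with colors $\alpha$ and $\beta$. For a $\beta$-pile $\pi$, let $\val(\pi)$ be the smaller of $|\pi|-1$ and the number of chips in $\pi$ not of color $\alpha$. The \emph{reach} of $\Y$ against $\X$ is the number of chips in $\Y$'s hand not of color $\alpha$, plus the sum of $\val(\pi)$ over all $\beta$-piles. The \emph{reach outside $\pi$} omits the term of $\pi$, if there is one.
\end{definition}

The reach of a team member is always taken against Blue. It is at most the wealth, and the same holds outside any pile.

\begin{lemma}[Two Players]
\label{lem:two}
Suppose only $\X$ and $\Y$ remain, on an unlimited board. Then $\X$ has a winning strategy if
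\begin{enumerate}[label=(\alph*)]
\item $\Y$ is active and the number of $\X$'s guards is at least the reach of $\Y$, or
\item $\X$ is active and the number of $\X$'s guards exceeds the reach of $\Y$ outside some pile $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (b), $\X$ places a guard on $\pi$ if it is a $\beta$-pile, and on an empty pile otherwise. This leads to case (a).

In case (a), a capture by $\Y$ does not increase the reach, by the definition of $\val$. No other move that keeps the turn creates a $\beta$-pile. Hence the reach does not increase while $\Y$ keeps the turn. If $\Y$ passes the turn with a chip not of color $\alpha$, then the reach outside the played pile is smaller than the previous reach. If $\Y$ passes the turn with a chip of color $\alpha$, then $\X$ captures a pile and gains a guard. Both moves lead to case (b). So $\X$ always has a guard when active, and $\Y$ is eventually eliminated.
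\end{proof}

Table~\ref{tab:plan} shows how the analysis is divided.

\begin{table}[H]
\centering
\begin{tabular}{|c|l|l|c|}
\hline
opponents & their chips & board and Blue's hand & Section\\ \hline\hline
$2$ & at least three each & arbitrary & \ref{sec:rich}\\ \hline
$2$ & one of them has at most two & empty board, guards only & \ref{sec:poor}\\ \hline
$p\geq2$ & all at least three, or all at most two & empty board, guards only & \ref{sec:many}\\ \hline
\end{tabular}
\caption{The cases of the analysis.\label{tab:plan}}
\end{table}

Our goal is the following theorem.

\begin{framed}
\noindent Assume that Blue is the active player and has $m$ guards.
\begin{enumerate}
\item With three players and three colors, if Red and Green have at least three guards each and the board is unlimited, then Blue has no winning strategy, whatever the piles and Blue's hand contain. Four guards each suffice for every $k\geq2$.
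\item Suppose the board is empty and unlimited, nobody has prisoners, and Blue has two opponents with $x\geq y\geq1$ guards. Then Blue has a winning strategy if and only if
\[
(y=1 \text{ and } m\geq x+2)\qquad\text{or}\qquad (y=2\text{ and } m\geq 2x+1).
\]
\item In the same setting with $p\geq2$ opponents, Blue has no winning strategy if each has at least three guards. Blue has one if each has at most two guards and $m\geq(2p+1)^2$.
\end{enumerate}
\end{framed}

\section{Opponents with at Least Three Chips Each}
\label{sec:rich}

In this section, the contents of the piles and of Blue's hand are arbitrary, and $k\geq2$. We set
\[
c=3 \ \text{ if the board is unlimited or } k=2,\qquad c=4\ \text{ otherwise.}
\]
Let $h$ be the pair that the team holds. Pairs are compared coordinatewise.

\subsection{Deposits}

To pass the turn to Blue, the team leaves chips on the board. We keep track of how it will recover them.

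\begin{definition}
A \emph{deposit} is a pile whose two top chips are red and green, in either order, together with a chosen chip of the pile, called its \emph{fee}. Its \emph{yield} $v(\pi)$ is the pair that counts its red and green chips other than the fee. A set $\D$ of deposits is \emph{safe} if $|\D|\leq c-1$ and
\[
h+\sum_{\pi\in\D'}v(\pi)\ \geq\ \big(c-|\D\setminus\D'|\big)\cdot(1,1)\qquad\text{for every }\D'\subseteq\D .
\]
\end{definition}

In particular, $\emptyset$ is safe if and only if $h\geq(c,c)$. Given a safe set $\D$, we say that Red \emph{clears} when Red captures every $r$-pile, discarding the fee if the pile is in $\D$ and the bottom chip otherwise. Green clears the $g$-piles in the same way. Apart from the choice of discards, this is the first step of Strategy $\mathcal{S}$ of~\cite{DCJ}.

\begin{lemma}
\label{lem:safe}
Let $\D$ be safe.
\begin{enumerate}[label=(\alph*)]
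\item The active team member can clear, and stays active. The remaining deposits form a safe set.
\item Suppose $|\D|\leq c-2$. If the team makes a deposit $\sigma$ by adding at most one red chip and at most one green chip to a non-empty pile outside $\D$, and takes its bottom chip as the fee, then $\D\cup\{\sigma\}$ is safe.
\item After a move by which Blue keeps the turn, $\D$ is still a safe set of deposits.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Taking $\D'=\emptyset$ gives $h\geq(1,1)$. Capturing $\pi\in\D$ adds $v(\pi)$ to $h$, so the inequalities for $\D\setminus\{\pi\}$ are among those for $\D$. Capturing another pile returns the chip that was just placed.

(b) The chips spent are counted in $v(\sigma)$, so the inequalities with $\sigma\in\D'$ still hold. In the others, the left side drops by at most $(1,1)$ and the right side drops by $(1,1)$.

(c) On a deposit, Blue keeps the turn only by placing $r$ on $g$ or $g$ on $r$. The pile remains a deposit and its yield grows.
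\end{proof}

\subsection{Secure States}

\begin{definition}
A state in which Blue is active is \emph{secure} if it is of one of the following two kinds.
\begin{description}
\item[First kind:] There is a safe set $\D$. If $|\D|=2$, then the two deposits have different top colors. If $|\D|=3$, then there is no empty pile and no $b$-pile.
\item[Second kind:] Up to exchanging Red and Green, some pile ends in $gr$, we have $h\geq(c-1,c-1)$, one of the team's green chips is in Red's hand, and the team has a blue prisoner.
\end{description}
\end{definition}

We show that if Blue's round starts in a secure state and Blue is not eliminated, then the team can return the turn in a secure state. Chips donated by Blue can only help, since all conditions on the team's hands are lower bounds.

\begin{prop}
\label{prop:first}
After any round of Blue that starts in a secure state of the first kind, the team can return the turn in a secure state, with neither member eliminated.
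\end{prop}

\begin{proof}
By Lemma~\ref{lem:safe}(c), $\D$ is safe just before Blue's last move. Let $\sigma$ be the pile of that move. By symmetry, assume that Red receives the turn. There are four cases.

\begin{enumerate}
\item \emph{Blue places $b$ on $\sigma\notin\D$.} Red clears and places $r$ on $\sigma$. Green clears and places $g$ on $\sigma$. All old deposits have been captured, and $\{\sigma\}$ is safe, with its bottom chip as the fee.

\item \emph{Blue places $b$ on $\sigma\in\D$.} Since Red receives the turn, the covered chip is green. Red clears and places $r$ on $\sigma$, and Green clears. Now every pile other than $\sigma$ is empty or a $b$-pile. As $k\geq2$, Green can place $g$ on such a pile $\tau$ and pass the turn to Red.

Every deposit other than $\sigma$ has been captured, and the team has spent one chip of each color. Hence $h\geq(c-2,c-2)\geq(1,1)$, and Red captures $\sigma$.
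\begin{enumerate}
\item Suppose the green chip that Blue covered is not the fee. Red discards the fee, and keeps both that green chip and Blue's chip. Then $h\geq(c,c-1)$. Red places $r$ on $\tau$, which gives a secure state of the second kind.
\item Suppose that green chip is the fee. Red discards Blue's chip instead, so $h\geq(c,c)$. Red places $r$ on $\tau$, and $\{\tau\}$ is safe by Lemma~\ref{lem:safe}(b).
\end{enumerate}

\item \emph{Blue places $r$ on an $r$-pile $\sigma$.} Red captures $\sigma$ and discards as when clearing. Then $\D\setminus\{\sigma\}$ is safe even without the red chip that Blue just played. Red clears, opens a pile with that chip and designates Green. Green clears, after which $h\geq(c,c)$, and places $g$ on the new pile. Lemma~\ref{lem:safe}(b) applies.

\item \emph{Blue places $g$ on an empty pile or on a $b$-pile $\sigma$.} If there is no such pile at the start of the round, then Blue cannot create one while keeping the turn. Hence $|\D|\leq2$. Red clears. If at most one deposit remains, then Red places $r$ on $\sigma$ and Lemma~\ref{lem:safe}(b) applies. The new deposit has a red top, and the old one, if any, has a green top.

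Otherwise, there are two deposits with green tops, and $k\geq3$. Their tops were different when the round started, so Blue has added a green chip to one of them. Therefore
\begin{equation}
\label{eq:surplus}
h+\sum_{\pi\in\D}v(\pi)\geq(c,c+1).
\end{equation}
\begin{enumerate}
\item If there is a $b$-pile, then the team plays on it as in Case 1.
\item Otherwise, if there is an empty pile $\tau$, then Red places $r$ on $\tau$ and designates Green. Green clears and places $g$ on $\tau$. We take this green chip as the fee. By~\eqref{eq:surplus}, $h\geq(c-1,c)$. Since $v(\tau)=(1,0)$, the set $\{\tau\}$ is safe.
\item Otherwise, the board is not unlimited, so $c=4$. Red places $r$ on $\sigma$. By Lemma~\ref{lem:safe}(b), this gives a safe set of three deposits, and there is no empty pile and no $b$-pile.\qedhere
\end{enumerate}
\end{enumerate}
\end{proof}

\begin{prop}
\label{prop:second}
After any round of Blue that starts in a secure state of the second kind, the team can return the turn in a secure state, with neither member eliminated.
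\end{prop}

\begin{proof}
Let $\pi$ be the pile that ends in $gr$. If Blue adds a chip to $\pi$ before the last move of the round, then we take this chip as the fee. The set $\{\pi\}$ is then safe, and the four cases above apply. So assume that $\pi$ is unchanged until Blue's last move.

Whenever a blue chip is placed on $\pi$, the team can \emph{recover} $\pi$ as follows. Green is active and places $g$ on $\pi$. Red is then active and places the green prisoner on $\pi$. This is possible since the team has at least $c-1\geq2$ green chips. Green captures $\pi$ and discards the blue chip. Now $h\geq(c,c)$, and Green is active with both a red chip and a green chip in hand.

\begin{enumerate}
\item \emph{Blue's last move is on $\pi$.} If Blue plays $b$, then the team recovers $\pi$. If Blue plays $r$, then Red captures $\pi$ and discards that chip. In both cases, $h\geq(c,c)$ and $\pi$ is empty. The active member places the blue prisoner on $\pi$ and designates Red. The team continues as in Case 1 of Proposition~\ref{prop:first}, with $\D=\emptyset$.

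\item \emph{Blue's last move is on $\sigma\neq\pi$.} If it causes a capture, then the capturing member discards the bottom chip and gains an extra guard. In any case, the active member places the blue prisoner on $\pi$, and the team recovers $\pi$. Then it makes $\sigma$ a deposit, as follows.

If $\sigma$ is a $b$-pile, then Green and Red each add a guard. If $\sigma$ is an $r$-pile or a $g$-pile, then Green adds $g$ or $r$, respectively. If $\sigma$ is empty, then Green opens it with a chip of the same color as the extra guard, which leaves $h\geq(c,c)$. Green designates the member of the other color, who adds a guard. In each case, $\{\sigma\}$ is safe by Lemma~\ref{lem:safe}(b).\qedhere
\end{enumerate}
\end{proof}

A state with $h\geq(c,c)$ and Blue active is secure, and the game is finite. Propositions~\ref{prop:first} and~\ref{prop:second} therefore give the following theorem.

\begin{theorem}
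\label{thm:rich}
Consider any state with three players, three colors and $k\geq2$ piles in which Blue is active. If the team holds at least $(c,c)$, then it can force Blue to be the first player eliminated.
\end{theorem}

\begin{cor}
\label{cor:queer}
With three players, three colors and $k\geq 2$, if two players have at least $c+1$ guards each, then the third has no winning strategy, whoever is active. If all three do, then nobody has a winning strategy.
\end{cor}

\begin{proof}
Let the two players be Red and Green. By Theorem~\ref{thm:rich} and symmetry, assume that Red is active. Red clears and places $r$ on any pile. If it was a $b$-pile, then Green adds $g$. Otherwise Red passes the turn to Blue directly. Now Theorem~\ref{thm:rich} applies.
\end{proof}

\section{An Opponent with at Most Two Chips}
\label{sec:poor}

In this section, the board is unlimited. We first describe states that the team wins, and then states that Blue wins.

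\subsection{Winning States for the Team}
\label{sec:lower}

Throughout this subsection, Blue has no prisoners at the start and is never given the turn by a move of the team while a long $b$-pile is on the board. Capturing a $b$-singleton leaves $m$ unchanged. So Blue's round amounts to placing one guard on an empty pile, an $r$-pile or a $g$-pile.

We record a move by the pile it produces. A capture is followed by the discarded chip in brackets. When a pile is opened, a subscript names the designated player. The symbol $\dagger$ means that the active team member has no chip and is eliminated. For instance, the second cycle of Section~\ref{sec:example} is $b_R,\ br,\ brgg[b],\ brg$.

\begin{prop}
\label{prop:sum}
Suppose Blue is active, there is no long pile and nobody has prisoners. If Red and Green have $x\geq0$ and $y\geq0$ guards and $m\leq x+y$, then the team wins.
\end{prop}

\begin{proof}
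We use induction on $m$. If $m=0$, then Blue is eliminated. Otherwise, by symmetry, Blue's move is $b_G$ or $rb$, and Blue is left with $m-1$ guards.

If $y=0$, then Green is eliminated. Blue is active with reach at most $m\leq x$, so Red wins by Lemma~\ref{lem:two}(a). Let $y\geq1$. If Blue played $b_G$, then Green replies $g_B$ and induction applies. If $m=1$, then the same reply eliminates Blue. It remains to answer $rb$ when $x+y\geq m\geq2$.
\begin{enumerate}
\item If $y\geq2$ and $x\geq1$, then the team plays $rbg,\ r_G,\ rbgg[b],\ g_B$. It now holds $(x,y-1)$, and induction applies.
\item If $y\geq2$ and $x=0$, then it plays $rbg,\ \dagger,\ rbgg[b]$. Green is active with $y>m-1$ guards, and wins by Lemma~\ref{lem:two}(b).
\item If $y=1$ and $x\geq2$, then it plays $g_R,\ rbr,\ \dagger,\ rbrr[b]$. Red is active with $x+1>m-1$ guards, and wins by Lemma~\ref{lem:two}(b).
\item If $x=y=1$, then $m=2$, and it plays $rbg,\ r_B$. Blue's last guard eliminates one opponent. The turn then returns to Blue, who is eliminated.\qedhere
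\end{enumerate}
\end{proof}

With two green chips, the team can do better. It opens a pile with a red chip to end one round, and places a green chip on that pile to end the next. One red chip thus pays for two rounds.

\begin{prop}
\label{prop:double}
Suppose Blue is active, the board is empty and nobody has prisoners. If Red has $x\geq2$ guards, Green has two guards and $m\leq2x$, then the team wins.
\end{prop}

We prove a stronger statement by induction on $m$: the team wins each state of Table~\ref{tab:states} whenever $m$ is at most its \emph{budget}. In these states, Blue is active and $b$-singletons are ignored. A superscript $+$ means that the team also has a blue prisoner.

\begin{table}[H]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
state & team holds & piles & budget\\ \hline\hline
$\sta{A}_x$ ($x\geq3$) & $(x,2)$ & none & $2x$\\
$\sta{K}_x$ ($x\geq2$) & $(x,1)$ & $rg$ & $2x$\\
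$\sta{F}_x$ ($x\geq2$) & $(x,1)$ & $P=bg$ and $r$ & $2x+1$\\
$\sta{F}'_3$ & $(2,1)$ & $P=brg$ and $r$ & $7$\\
$\sta{C}_3$ & $(2,1)$ & $brg$ & $5$\\
$\sta{C}_x$ ($x\geq4$) & $(x-1,1)$ & $brg$, and possibly $r$ & $\infty$\\
$\Omega$ & $(x,1)^+$, $x\geq3$ & $P=gr$, and possibly $r$ & $\infty$\\
 & or $(x,1)^+$, $x\geq2$ & $P$ ending in $bgr$, and possibly $r$ & $\infty$\\
$\sta{J}_x$ ($x=2,3$) & $(x,1)$ & $gr$ & $x+2$\\
$\sta{X}$ & $(2,1)^+$ & $gr$ and $r$ & $6$\\
$\sta{L}$ & $(2,1)^+$ & $rg$ & $5$\\
$\sta{Z}$ & $(1,1)$ & $rg$ and $br$ & $4$\\
$\sta{H}$ & $(2,0)^+$ & $rg$ and $g$ & $4$\\ \hline
$\sta{N}_n$ & $n$ guards in all & singletons only & $n$\\
$\sta{T}_n$ & $(n,0)$, Green eliminated & singletons only & $n$\\ \hline
\end{tabular}
\caption{States and their budgets.\label{tab:states}}
\end{table}

\begin{proof}
The team wins $\sta{N}_n$ by Proposition~\ref{prop:sum} and $\sta{T}_n$ by Lemma~\ref{lem:two}(a). It wins every listed state if $m=0$.

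For each of the other states, Table~\ref{tab:replies} gives a reply to every move of Blue. Whenever a member plays a chip of the other member's color, they have captured that chip earlier in the same reply. A blue prisoner that the resulting state does not require is discarded. In the rows for $\Omega$, the discarded chip $d$ is $r$ if $P=gr$, and $b$ otherwise. With this choice, Red has at least three guards after the capture.

In every row, Blue loses one guard and the budget drops by at most one. This completes the induction. The proposition is the case $\sta{N}_4$ if $x=2$, and the case $\sta{A}_x$ if $x\geq3$.
\end{proof}

{\small
\begin{longtable}{|l|l|l|l|}
\caption{The replies of the team.\label{tab:replies}}\\
\hline
state & Blue's move & reply & result\\ \hline\hline
\endfirsthead
\hline
state & Blue's move & reply & result\\ \hline\hline
\endhead
$\sta{A}_x$ & $b_G$ & $bg,\ r_B$ & $\sta{F}_{x-1}$\\
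 & $b_R$ & $br,\ brg$ & $\sta{C}_x$\\ \hline
$\sta{K}_x$ & $b_G$ ($x=2$) & $rgg[r],\ g_B$ & $\sta{N}_3$\\
 & $b_G$ ($x\geq3$) & $rgg[r],\ bg,\ r_B$ & $\sta{F}_{x-1}$\\
 & $b_R$ ($x=2$) & $br,\ rgg[g],\ brr[b],\ r_B$ & $\sta{N}_3$\\
 & $b_R$ ($x\geq3$) & $br,\ rgg[r],\ brg$ & $\sta{C}_x$\\
 & $rgb$ ($x\leq3$) & $rgbr,\ g_R,\ rgbrr[b],\ gr$ & $\sta{J}_x$\\
 & $rgb$ ($x\geq4$) & $rgbr,\ g_R,\ rgbrr[r],\ gr$ & $\Omega$\\ \hline
$\sta{F}_x$, $\sta{F}'_3$ & $b_G$ & $Pg[b],\ rg$ & $\sta{K}_x$\\
 & $rb$ & $Pg[b],\ rbg,\ r_G,\ rbgg[b],\ rg$ & $\sta{K}_x$\\
 & $b_R$ ($x=2$) & $br,\ Pg[b],\ rg$ & $\sta{Z}$\\
 & $b_R$ ($x\geq3$) & $br,\ Pg[b],\ brg$ & $\sta{F}'_3$ if $x=3$, else $\sta{C}_x$\\
 & $Pb$ ($x=2$) & $Pbr,\ g_R,\ Pbrr[b],\ rg$ & $\sta{H}$\\
 & $Pb$ ($x\geq3$) & $Pbr,\ g_R,\ Pbrr[b],\ gr$ & $\sta{X}$ if $x=3$, else $\Omega$\\ \hline
$\sta{C}_x$ & $b_R$ & $br,\ brgg[b],\ brg$ & $\sta{C}_x$\\
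 & $b_G$ ($x=3$) & $brgg[b],\ g_B$ & $\sta{N}_4$\\
 & $b_G$ ($x\geq4$) & $brgg[r],\ bg,\ bgr$ & $\Omega$\\
 & $rb$ ($x\geq4$) & $brgg[r],\ rbg,\ rbgr$ & $\Omega$\\
 & $brgb$ & $brgbr,\ g_R,\ brgbrr[b],\ gr$ & $\sta{J}_2$ if $x=3$, else $\Omega$\\ \hline
$\Omega$ & $b_G$ & $bg,\ Pr[d],\ bgr$ & $\Omega$\\
 & $b_R$ & $Pr[d],\ bg,\ bgr$ & $\Omega$\\
 & $rb$ & $rbg,\ Pr[d],\ rbgr$ & $\Omega$\\
 & $Pb$ & $b_R,\ Pbr,\ bg,\ Pbrr[d],\ bgr$ & $\Omega$\\ \hline
$\sta{J}_x$ & $b_G$ & $bg,\ grr[r],\ bgg[b],\ g_B$ & $\sta{N}_{x+1}$\\
 & $b_R$ & $grr[g],\ r_B$ & $\sta{N}_{x+1}$\\
 & $grb$ & $g_R,\ grbr,\ \dagger,\ grbrr[b],\ g_B$ & $\sta{T}_{x+1}$\\ \hline
$\sta{X}$ & $b_G$ & $bg,\ grr[r],\ bgg[b],\ rg$ & $\sta{L}$\\
 & $b_R$ & $grr[r],\ rg$ & $\sta{L}$\\
 & $rb$ & $rbg,\ grr[r],\ rbgg[b],\ r_G,\ rg$ & $\sta{L}$\\
 & $grb$ & $b_R,\ grbr,\ bg,\ grbrr[b],\ bgg[b],\ rg$ & $\sta{K}_3$\\ \hline
$\sta{L}$ & $b_G$ or $b_R$ & $rgb,\ rgbr,\ bg,\ rgbrr[b],\ r_B$ & $\sta{F}_2$\\
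 & $rgb$ & $rgbr,\ g_R,\ rgbrr[b],\ gr$ & $\sta{J}_2$\\ \hline
$\sta{Z}$ & $b_R$ or $rgb$ & $brr[b]$, then as in $\sta{K}_2$ & $\sta{N}_3$ or $\sta{J}_2$\\
 & $b_G$ & $rgg[g],\ brr[b],\ r_B$ & $\sta{N}_3$\\
 & $brb$ & $rgg[g],\ brbr,\ g_R,\ brbrr[b],$ & \\
 & & \quad $gb,\ gbr,\ \dagger,\ gbrr[b],\ g_B$ & $\sta{T}_3$\\ \hline
$\sta{H}$ & $b_G$ or $b_R$ & $rgb,\ rgbr,\ \dagger,\ rgbrr[b],\ g_B$ & $\sta{T}_3$\\
 & $rgb$ & $rgbr,\ b_R,\ rgbrr[b],\ r_B$ & $\sta{N}_3$\\
 & $gb$ & $gbr,\ b_R,\ gbrr[b]$, then as in $\sta{K}_2$ after $b_R$ & $\sta{N}_3$\\ \hline
\end{longtable}
}

\subsection{Winning States for Blue}
\label{sec:upper}

In the strategies below, Blue never plays or donates a prisoner. When capturing, Blue discards a non-blue chip if there is one, so a capture never lowers $m$. A chip donated to Blue may be regarded as discarded. In every statement of this subsection, all three players remain.

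A chip is \emph{available} if it is a guard of Green or a prisoner of either team member. These are the chips that Green could play next. We denote their number by $f$. If $f=0$, then Green is eliminated upon receiving the turn.

\begin{lemma}
\label{lem:zero}
Suppose $f=0$ and Red has $x$ guards. Blue wins in each of the following situations.
\begin{enumerate}[label=(\alph*)]
\item Blue is active, $m\geq2$, and $m$ exceeds Red's reach outside some $r$-pile $\pi$.
\item Red is active, there is no long $r$-pile, every $b$-pile has at most $\ell$ non-blue chips, and $m\geq\max\{2,x+\ell\}$.
\item Blue is active, there is no long $r$-pile, and $m\geq\max\{3,x+1\}$.
\item Blue is active, and $m-1$ exceeds Red's reach outside some pile $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Blue covers $\pi$, and Green is eliminated. Blue then captures $\pi$ and has at least $m$ guards again. Lemma~\ref{lem:two}(b) applies.

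(b) If $x=0$, then neither opponent has a chip, and Blue wins. Otherwise, Red may capture singletons, which does not change $x$, and then places $r$ on some pile without capturing. If Blue receives the turn, then (a) applies. If Green does, then the pile was empty or a $b$-pile. Green is eliminated, and Red is active with reach at most $(x-1)+(\ell+1)$. Lemma~\ref{lem:two}(a) applies.

(c) Blue captures all long $b$-piles, opens a pile and designates Red. Then (b) applies with $\ell=0$.

(d) Blue covers $\pi$ if it is an $r$-pile and opens a pile otherwise, passing the turn to Green. Green is eliminated, and Lemma~\ref{lem:two}(b) applies.
\end{proof}

\begin{prop}
\label{prop:one}
Suppose Blue is active, Red has $x$ guards, Green has one guard and the team has no prisoners. Suppose that $x\geq2$ and there is no long pile, or that $x=1$ and the board is empty. If $m\geq x+2$, then Blue wins.
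\end{prop}

\begin{proof}
Blue plays $b_G$. Green may capture singletons, and then places the guard, so that $f=0$. There is no long $r$-pile and no long $b$-pile. Lemma~\ref{lem:zero}(b) or (c) applies, unless $x=1$, $m=3$ and Green has played $g_B$.

In that case, Blue plays $gb$, and Red places the team's last chip. If Green receives the turn, then both opponents are eliminated. Otherwise, Blue captures $gb$, has two guards, and uses them to eliminate both opponents.
\end{proof}

For the case where Green has two guards, we need two more lemmas.

\begin{lemma}
\label{lem:small}
Suppose Blue is active, the team holds at most $(1,1)$ and has no blue prisoner, and there is at most one long pile, which is not a $b$-pile. If $m\geq4$, then Blue wins.
\end{lemma}

\begin{proof}
Blue covers the long pile, if there is one, and otherwise always opens a pile. To make its first capture of a long pile, the team would have to place two chips of the same color on that pile. This is impossible, since capturing a singleton only returns the chip just played. So each turn of Blue after the first follows the loss of one of the team's two chips, or the first elimination. Blue has at most four turns.
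\end{proof}

\begin{lemma}
\label{lem:onegreen}
Suppose Green is active and holds no red chip, and only one green chip is in play outside Blue's hand. If $m>w$, then Blue wins.
\end{lemma}

\begin{proof}
Until the first elimination, Blue always plays $b_G$. Green can never capture, so only Red plays red chips. Let $\delta=1$ if the green chip lies in a long pile and, in case Red is active, this pile is a $b$-pile. Let $\delta=0$ otherwise, and set $u=w-\delta\geq0$. Blue's moves do not change $u$.

We claim that the team never raises $u$, and that it lowers $u$ whenever it passes the turn to Blue. Donations and discards do not raise $u$. For the moves, we use Lemma~\ref{lem:wealth}.
\begin{itemize}
\item Opening a pile lowers $w$ by $1$. If Blue receives the turn, then $\delta$ does not drop.
\item Making Blue capture a pile lowers $w$ by at least $1$, and by at least $2$ if $\delta$ drops.
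\item A capture by Red keeps Red active, and changes neither $w$ nor $\delta$.
\item Placing $r$ on $b$, or $b$ on $r$, makes Green active, so $\delta$ does not drop.
\item Placing $b$ on $g$ makes Red active and gives $\delta=1$.
\item Before $g$ is placed on a non-empty pile, or $r$ is placed on $g$, we have $\delta=0$. If Blue receives the turn, then $\delta=1$ afterwards.
\end{itemize}

By the claim, $m>u$ whenever the team is active, so the first player eliminated is not Blue. At that moment, $m\geq w$. Moreover, either $m>w$, or $\delta=1$ and $m$ exceeds the wealth outside a long pile. Hence Lemma~\ref{lem:two} applies, whoever is active.
\end{proof}

\begin{definition}
A state is \emph{standard}, with parameters $(x,s)$, if the following conditions hold. The team has no prisoners and Red has $x$ guards. There are $s$ $r$-singletons and at most one $b$-singleton. Either Green has two guards and there is no other non-empty pile, or Green has one guard and there is exactly one other non-empty pile, $P\in\{rg,bg\}$.
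\end{definition}

\begin{prop}
\label{prop:two}
Suppose Blue is active in a standard state with $x\geq2$, and with $s\geq1$ if $P=bg$. If $m\geq2x+s+1$, then Blue wins.
\end{prop}

We use induction on $2x+s$. If the team stays in standard states, then its round lowers $2x+s$. Otherwise, Blue wins by one of the preceding results.

\begin{proof}
Blue captures the $b$-singleton, if there is one, and plays $b_G$. Blue now has $M=m-1\geq2x+s\geq4$ guards, and $w=x+2$. We follow the team's round, keeping $x$ and $s$ for the initial parameters. At any moment, let $\nu$ be $s$ plus the number of piles that the team has opened in this round. By Lemma~\ref{lem:wealth},
\begin{equation}
\label{eq:slack}
M\geq w+\nu+(x-2).
\end{equation}

\paragraph{Step 1: eliminations.} Green has a guard at least until the turn first goes to Red or Blue. So, if a member is eliminated in this round, then the turn returns to the other member. Since $M\geq w$, Lemma~\ref{lem:two}(a) applies. From now on, assume that nobody is eliminated in this round.

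\paragraph{Step 2: regular rounds.} Call the following moves \emph{regular}:
\begin{itemize}
\item Green captures $P$ and keeps both green chips;
\item Green has two guards and places one on a singleton;
\item Red captures an $r$-singleton;
\item Red opens a pile.
\end{itemize}
They lead from standard states to standard states, and they never increase the quantity $2x+s$. A regular move ends the round only if Green plays on an $r$-singleton or Red opens a pile. Both moves lower that quantity and leave Green with one guard. If the round ends with $P=bg$, then Red has just created an $r$-singleton. Hence, if all moves of the round are regular, then Blue wins by induction when Red still has at least two guards, and by Lemma~\ref{lem:small} otherwise.

\paragraph{Step 3: the first irregular move.} In regular play, Red becomes active only after Green turns the $b$-singleton into $P=bg$. So the first irregular move is one of the following:
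\begin{enumerate}[label=(\arabic*)]
\item Green captures $P=bg$ and discards a green chip;
\item Green captures $P=rg$ and discards a green chip;
\item Green has two guards and opens a pile;
\item Green has one guard and places it without capturing;
\item Red places $r$ on $P=bg$.
\end{enumerate}

In case (1), either $P$ was there at the start, so that $s\geq1$, or Red has opened a pile to return the turn to Green. Thus $\nu\geq1$. By~\eqref{eq:slack}, $M>w$, and Lemma~\ref{lem:onegreen} applies.

In the other cases, let $\pi$ be the pile on which the round ends. We claim that the following holds when Blue receives the turn.
\begin{quote}
$(*)$ We have $f\leq1$. If $f=1$, then no $r$-pile other than $\pi$ is long. If the available chip is green, then no $g$-pile is long.
\end{quote}
In case (5), the round ends at once and $(*)$ is clear. In case (4), $f=0$ and there is no long $r$-pile. Creating one would end the round or eliminate Green, so $f$ remains $0$.

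Just after move (2) or (3), there is no long pile, the team holds exactly one green chip, and at most one blue chip is outside Blue's hand. We have $f=1$ in case (3), and $f\leq1$ after Green's next move in case (2). The only way to create a long $r$-pile without ending the round is to place $r$ on a $b$-pile. This makes Green active, and Green cannot pass the turn on without spending the last available chip.

The first pile created in this way is $br$. If Red captures it, then Red obtains at most one prisoner, which is the only blue chip outside Blue's hand. To create a second such pile, the team would first have to play that chip, and Green would then be eliminated. Thus Red captures no other long pile. Green captures no long pile either, because creating a long $g$-pile takes the team's only green chip. This proves $(*)$.

Let $w_0$ and $\nu_0$ be the values of $w$ and $\nu$ just before the last move of the round. After that move, the wealth is at most $w_0$, and the wealth outside $\pi$ is at most $w_0-1$. If $f=1$, let $z$ be the available chip.

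\paragraph{Step 4: the case $M>w_0$.} If $f=0$, then Lemma~\ref{lem:zero}(d) applies. Let $f=1$, so that $w_0\geq2$. Blue covers $\pi$ if it is a long $r$-pile, and plays $b_G$ otherwise. Now Green is active, no $r$-pile is long, the team has at most $w_0-1$ chips, and Blue has $M-1\geq w_0$ guards. By $(*)$, Green can only capture singletons, which changes none of this.

If Green is eliminated without spending $z$ on the board, then Lemma~\ref{lem:two}(b) applies. Otherwise, Green places $z$ on a pile $\sigma$, and $f$ becomes $0$. Suppose that Blue is active next, directly or after Green's elimination. Red's reach outside $\sigma$ is at most $w_0-2$, so Lemma~\ref{lem:zero}(d) or Lemma~\ref{lem:two}(b) applies.

Suppose that Red is active next, with $x'\leq w_0-1$ guards. There is still no long $r$-pile. By Lemma~\ref{lem:zero}(b), it suffices to check that $x'+\ell\leq M-1$ for each $b$-pile with $\ell\geq1$ non-blue chips. If we ignore the chip that Blue has just played, then the wealth is still at most $w_0$. Hence $x'+\ell\leq w_0$ for every $b$-pile that contains some other blue chip.

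The only remaining pile is the covered pile $\pi$, in case it had no blue chip. Then $\pi=gr$, on a pile opened in this round. So $\ell=2$, and $x'+2\leq w_0$ unless $z$ has become a guard of Red. That requires $z$ to be red and $\sigma$ to be an $r$-singleton. In this case, both $\pi$ and $\sigma$ are counted in $\nu_0$, and~\eqref{eq:slack} gives $M-1\geq w_0+1\geq x'+2$.

\paragraph{Step 5: the case $M\leq w_0$.} By~\eqref{eq:slack}, we have $x=2$, $\nu_0=0$ and $M=4$. So $s=0$, and no pile was opened before the last move. Apart from a possible initial capture of $P=rg$, the round is therefore one of
\[
g_B;\qquad r_B;\qquad bg,\ r_B;\qquad bg,\ bgr;\qquad br,\ g_B;\qquad br,\ brg.
\]
At its end, there is at most one $r$-pile and no long $b$-pile. Red has at most three guards, and the team has no blue prisoner.
\begin{enumerate}
\item If $f=0$, then Lemma~\ref{lem:zero}(a) applies when there is an $r$-pile, and Lemma~\ref{lem:zero}(c) applies otherwise.
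\item Suppose $z$ is green. Either the team holds $(2,1)$ and there is no long pile, or it holds $(1,1)$ and the only long pile is $bg$ or $bgr$. Proposition~\ref{prop:one} or Lemma~\ref{lem:small} applies.
\item Suppose $z$ is red. Then Green holds $z$, and Red has at most two guards. Blue covers the $r$-pile if there is one, and opens a pile otherwise. If Green parts with $z$ before receiving the turn, then Blue continues as in Case 1, which prescribes the same placement. Otherwise, Green receives the turn and must place $z$. There is no $r$-pile, so Red cannot receive the turn. Blue is active next, directly or after Green's elimination, with three guards against a reach of at most $2$ outside the played pile. Lemma~\ref{lem:zero}(a) or Lemma~\ref{lem:two}(b) applies.\qedhere
\end{enumerate}
\end{proof}

\section{Any Number of Opponents}
\label{sec:many}

In this section, Blue has $p\geq2$ opponents, the board is empty, nobody has prisoners and Blue moves first. For $p=3$, this is the original game with unequal numbers of chips.

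\begin{prop}
\label{prop:manyteam}
If $k\geq2$ and every opponent has at least three guards, then the team wins.
\end{prop}

\begin{proof}
We name the opponents by their colors. After Blue's first move, each opponent in turn adds one guard to Blue's pile. From then on, the team maintains the following conditions at the start of each round of Blue.
\begin{itemize}
\item Blue has no prisoners, and there is exactly one non-empty pile $\pi$.
\item The pile $\pi$ ends in $b\alpha_1\cdots\alpha_p$, for some ordering $\alpha_1,\ldots,\alpha_p$ of the opponents.
\item The team holds a chip of each color $\alpha_i$, and two of color $\alpha_1$. Its hands and $\pi$ together contain at least three chips of each color $\alpha_i$.
\end{itemize}

Suppose Blue opens a pile $\sigma$. If the designated player is not $\alpha_p$, then they place a guard on $\sigma$ and designate $\alpha_p$. Player $\alpha_p$ captures $\pi$ and discards a blue chip. Starting with $\alpha_p$, each opponent whose color is absent from $\sigma$ then adds one guard to it. The conditions hold again.

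Suppose Blue covers $\pi$. The turn goes to $\alpha_1$, who places a guard on $\pi$. It then goes to $\alpha_2$, who opens a pile $\sigma$ and designates $\alpha_1$. Player $\alpha_1$ captures $\pi$, which contains two blue chips, discards one of them, places the other on $\sigma$ and keeps the turn. Now $\alpha_1,\alpha_3,\ldots,\alpha_p$ each add a guard to $\sigma$. All colors are then present, so the turn goes to $\alpha_2$, whose guard passes it to Blue. The new pile is $\alpha_2b\alpha_1\alpha_3\cdots\alpha_p\alpha_2$, and the conditions hold again.

Blue loses a guard in every round, and is eventually eliminated.
\end{proof}

\begin{prop}
\label{prop:manyblue}
If the board is unlimited, every opponent has at most two guards and $m\geq(2p+1)^2$, then Blue wins.
\end{prop}

\begin{proof}
Blue never plays or donates a prisoner, and opens a pile on every turn, with at most one exception. The exception occurs the first time the team passes the turn to Blue by a non-capturing move on a pile $\pi$ that contains a blue chip. Blue then covers $\pi$. We bound the number of Blue's turns.

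Before the exception, the wealth is at most $2p$ and never increases. Leave aside Blue's first turn and the turns that follow an elimination. Each other turn follows a capture by Blue, the discarding of a whole pile, or a move on a pile without blue chips. Such a pile was opened by the team, and it receives at most $2p$ non-blue chips. By Lemma~\ref{lem:wealth}, there are at most $2p$ of these captures, discards and openings in total. They account for at most $4p^2$ turns.

At the exception, the Next Player Rule shows that $\pi$ contains the color of every remaining opponent. Once Blue covers $\pi$, each of these colors has at most one chip that is not buried in $\pi$. A capture needs two such chips, and the team could only retrieve a buried chip by a capture. So the team never captures again. It holds at most $2p$ chips, and hence makes at most $2p$ more moves.

Finally, at most $p-1$ turns of Blue follow an elimination. Counting the first turn and the exception, Blue has at most $2+4p^2+2p+(p-1)\leq(2p+1)^2$ turns, and has a guard for each of them.
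\end{proof}

\section{Final Theorem}
\label{sec:final}

\begin{theorem}
\label{thm:final}
Assume that Blue is the active player and has $m$ guards.
\begin{enumerate}
\item Consider any state with three players and three colors. If Red and Green have at least three guards each, and the board is unlimited or $k=2$, then they can force Blue's elimination. If they have at least four guards each, then they can do so for every $k\geq2$.
\item Suppose the board is empty and unlimited, nobody has prisoners, and Blue has two opponents with $x\geq y\geq1$ guards. Then Blue has a winning strategy if and only if
\[
(y=1 \text{ and } m\geq x+2)\qquad\text{or}\qquad (y=2\text{ and } m\geq 2x+1).
\]
\item Suppose the board is empty and unlimited, nobody has prisoners, and Blue has $p\geq2$ opponents. If each has at least three guards, then Blue has no winning strategy. If each has at most two guards and $m\geq(2p+1)^2$, then Blue has a winning strategy.
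\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Theorem~\ref{thm:rich}. In Part 2, the case $y\geq3$ follows from Part 1. The case $y=1$ follows from Propositions~\ref{prop:sum} and~\ref{prop:one}. The case $y=2$ follows from Proposition~\ref{prop:double} and from Proposition~\ref{prop:two} with $s=0$. Part 3 follows from Propositions~\ref{prop:manyteam} and~\ref{prop:manyblue}.
\end{proof}

By Part 2, the number three in Part 1 is optimal on an unlimited board. It cannot be lowered for one opponent, however many guards the other has.

\section{Conclusion}

The inventors of So Long Sucker intended that nobody should win without making agreements. Our results give this a precise form in the three-player, three-color endgame. On an unlimited board, as long as two players have four guards each, the third cannot win unless one of them helps or errs. The two-player criterion of~\cite{DCJ} rewards every additional guard. With three players, a large hand guarantees nothing until an opponent is nearly out of guards.

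Several questions remain. We do not know whether three guards each suffice on every board with $k\geq3$ piles. The fourth guard is needed only in Case 4(c) of Proposition~\ref{prop:first}. It would also be of interest to extend the exact thresholds to arbitrary boards, and to find them for three opponents with unequal hands.

Finally, Theorem~\ref{thm:rich} assumes that no chips of a fourth color are in play. With two chips of an eliminated color, Blue can have a whole deposit discarded. Such chips might therefore achieve what no number of guards can, and one may ask how many of them Blue needs.

\end{document}
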